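\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Act}{\mathcal{A}}

\title{On the optimal uniform error of\\ spherical-radial Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical-radial Fourier features approximate the squared exponential kernel on $\R^d$ by combining a radial quadrature rule with a spherical one. Belhadji, Zhu and Marzouk bounded their mean squared error at a fixed pair of points when the spherical nodes form independent orthonormal bases, and left uniform bounds open. We prove such bounds, improve the rate with a new spherical rule, and give matching lower bounds. Consider all pairs of points at most $\rho$ bandwidths apart, where $d^{-1/2}\le\rho\le d^{-s}$ for a fixed $s>0$, and let $d^{2k-1}\le M\le d^{2k+1}$. For large $d$, the least uniform error of any rule with $M$ nodes and non-negative weights is, up to constants depending on $k$ and $s$,
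\[
\rho^{2k+2}\sqrt{d/M}+(\rho^2d)^k/M .
\]
The same formula holds for all $d^{-1/2}\le\rho\le1$ up to a power of $\log d$. Orthonormal bases with one radial node attain it for $d\le M\le d^3$. For every $k$ it is attained with $k$ radial nodes and with the points at which suitably correlated Brownian particles leave the unit ball.
\end{abstract}

\section{Introduction}

The squared exponential kernel of bandwidth $\sigma$ is the Fourier transform of a Gaussian measure. With $z=(x-y)/\sigma$, a quadrature rule $Q=\sum_{j=1}^Mw_j\delta_{\omega_j}$ on $\R^d$ gives the approximation
\begin{equation}\label{eq:bochner}
\kappa(z):=e^{-\|z\|^2/2}=\E_{\omega\sim\mathcal N(0,I_d)}\cos\ip{\omega}{z}\ \approx\ \hat\kappa(z):=\sum_{j=1}^Mw_j\cos\ip{\omega_j}{z}.
\end{equation}
When the weights are non-negative, $\hat\kappa$ is an inner product of feature vectors in $\R^{2M}$. Rahimi and Recht \cite{RR07} drew the nodes independently. Orthogonal nodes \cite{Yu16} and spherical-radial rules \cite{Mun18} reduce the error.

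Belhadji, Zhu and Marzouk \cite{BZM24} studied the product of a Gauss--Laguerre rule with $M_R$ radii and a spherical rule with $M_S$ directions. Their main result \cite[Theorem 2.2]{BZM24} concerns orthogonal Monte Carlo (OMC), where the directions are the columns of independent Haar orthogonal matrices. For a fixed $z$ and $c=\|z\|/\sqrt2$, it bounds $\E|\kappa(z)-\hat\kappa(z)|^2$ by a radial term plus
\begin{equation}\label{eq:source}
\frac{4}{M_S}\Big(\frac{4M_R+d}{d-1}\Big)^4c^8\exp\Big(\frac{4(4M_R+d)}{d-1}c^2\Big).
\end{equation}
Independent directions give $c^4$ in place of $c^8$, so the gain occurs at distances below the bandwidth. This bound does not control the worst pair of points, and \cite{BZM24} leaves uniform bounds on compact sets as an open problem. It also does not tell whether another rule would do better.

We address both questions. First, we prove a uniform version of \eqref{eq:source} that keeps the gain due to orthogonality, and we remove the exponential factor. Second, we construct an equal-weight spherical rule for which $c^8$ becomes $c^{4k+4}$, for all $k$ at once, at the price of a term of order $M_S^{-2}$ in the squared error. Third, we prove a lower bound for all rules with non-negative weights, spherical-radial or not. Together these results identify the least uniform error on $\|z\|\le\rho$ as
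\begin{equation}\label{eq:Phi}
\Phi_k:=\rho^{2k+2}\sqrt{\frac dM}+\frac{(\rho^2d)^k}{M},\qquad d^{2k-1}\le M\le d^{2k+1},\quad d^{-1/2}\le\rho\le1 .
\end{equation}
The bounds match up to constants when $\rho$ is at most a fixed negative power of $d$, and up to a power of $\log d$ otherwise.

\paragraph{Notation}
Throughout, $d\ge2$ and every rule has non-negative weights. We set
\[
\Err_\rho(Q):=\sup_{\|z\|\le\rho}|\kappa(z)-\hat\kappa(z)|,\qquad
\Err^*(d,M,\rho):=\inf\{\Err_\rho(Q):\ Q\text{ has at most $M$ nodes}\}.
\]
Thus $\Err_\rho$ controls all pairs of points in a set of diameter $\rho\sigma$. The uniform probability measure on $\Sph$ is $\pi_d$. For a random variable $Y$ we write $\|Y\|_{L^2}=(\E Y^2)^{1/2}$. The letter $C$ without a subscript is an absolute constant that may change from line to line.

Section~\ref{sec:main} gives the constructions and the results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:example} compares the rates on an example. The proofs are in the appendices.

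\section{Main results}\label{sec:main}

\subsection{The spherical-radial construction}\label{sec:construction}

We use the construction of \cite{BZM24}. Let $\sum_{i=1}^{M_R}a_i\delta_{\xi_i}$ be the Gaussian quadrature for the density $\xi^{d/2-1}e^{-\xi}/\Gamma(d/2)$ on $\R_+$, and let $r_i=\sqrt{2\xi_i}$. Given random points $\theta_1,\dots,\theta_{M_S}\in\Sph$, the rule is
\begin{equation}\label{eq:SR}
Q=\frac1{M_S}\sum_{i=1}^{M_R}\sum_{j=1}^{M_S}a_i\,\delta_{r_i\theta_j}.
\end{equation}
Fix $\rho>0$ and put
\[
\beta:=2\Big(1+\frac{4M_R}{d}\Big)\rho^2,\qquad \Ball:=\{\zeta\in\R^d:\ \|\zeta\|^2\le\beta d\}.
\]
Since $\xi_i\le4M_R+d$ (Appendix~\ref{app:laguerre}), we have $r_iz\in\Ball$ whenever $\|z\|\le\rho$.

\subsection{On the error of the spherical-radial quadrature rule}

Let $f_\zeta(\theta)=\cos\ip\theta\zeta$, and denote the error of the spherical rule on a function $h$ by
\[
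S(h):=\frac1{M_S}\sum_{j=1}^{M_S}h(\theta_j)-\int h\dd\pi_d .
\]
As in \cite{BZM24}, the error has a radial part and a spherical part:
\begin{equation}\label{eq:split}
\hat\kappa(z)-\kappa(z)=\Big(\sum_ia_i\int f_{r_iz}\dd\pi_d-\kappa(z)\Big)+\sum_ia_iS(f_{r_iz}).
\end{equation}

\subsubsection{The radial quadrature rule}

The classical remainder formula for Gaussian quadrature gives a bound with no unspecified constant.

\begin{proposition}\label{prop:radial}
For $\|z\|\le\rho$, the first term of \eqref{eq:split} has absolute value at most
\[
\varepsilon_R:=\Big(\frac{\rho^4}{2M_R(d+2M_R)}\Big)^{M_R}.
\]
\end{proposition}

\subsubsection{The spherical quadrature rule}

We split the cosine into a Taylor polynomial and the remainder
\[
\psi_k(t):=\cos t-\sum_{a=0}^k\frac{(-1)^at^{2a}}{(2a)!}.
\]
The nodes must be dependent enough to integrate the polynomial accurately, while behaving like independent nodes on the remainder. The next definition expresses the second requirement.

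\begin{defn}
A random spherical rule is \emph{decoupled} if each $\theta_j$ has law $\pi_d$ and, for every smooth $h:\Sph\to\R$,
\begin{equation}\label{eq:decoupled}
\E\exp\Big(\sum_{j=1}^{M_S}h(\theta_j)\Big)\le\Big(\int e^{2h}\dd\pi_d\Big)^{M_S/2}.
\end{equation}
\end{defn}

For integers $k\ge1$, our bounds involve the two quantities
\[
V_k:=\frac{(3\beta)^{k+1}}{(k+1)!},\qquad U_k:=\sum_{a=1}^k\frac{(\beta d)^a}{a!}.
\]

\begin{proposition}\label{prop:remainder}
For a decoupled rule and $k\ge1$, the functions $\psi_{k,\zeta}=\psi_k(\ip\cdot\zeta)$ satisfy
\begin{equation}\label{eq:remainder}
\sup_{\zeta\in\Ball}\|S(\psi_{k,\zeta})\|_{L^2}\le\frac{CV_k}{\sqrt{M_S}},\qquad
\Big\|\sup_{\zeta\in\Ball}|S(\psi_{k,\zeta})|\Big\|_{L^2}\le C\Big(V_k\sqrt{\frac d{M_S}}+\frac{U_k}{M_S}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:large}
\Big\|\sup_{\zeta\in\Ball}|S(f_\zeta)|\Big\|_{L^2}\le C\sqrt{\frac{d\log(e+\beta)}{M_S}}.
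\end{equation}
\end{proposition}

The proof is in Appendix~\ref{proof:remainder}. By \eqref{eq:large}, both rules below keep the usual guarantee of independent sampling on large balls.

\paragraph{The orthogonal Monte Carlo quadrature}
Here $d$ divides $M_S$, and the nodes are the columns of $M_S/d$ independent Haar orthogonal matrices.

\begin{proposition}\label{prop:omc}
The OMC rule is decoupled, and $S(\ip\cdot\zeta^2)=0$ for all $\zeta$.
\end{proposition}

The first assertion is a case of an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM11}; see Appendix~\ref{proof:omc}. Taking $k=1$ in Proposition~\ref{prop:remainder} gives our first theorem.

\begin{thm}\label{thm:omc}
Let $Q$ be the rule \eqref{eq:SR} with OMC directions. For every $\rho>0$,
\begin{align}
\sup_{\|z\|\le\rho}\|\kappa(z)-\hat\kappa(z)\|_{L^2}&\le\varepsilon_R+\frac{C\beta^2}{\sqrt{M_S}},\label{eq:omc_point}\\
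\|\Err_\rho(Q)\|_{L^2}&\le\varepsilon_R+C\Big(\beta^2\sqrt{\frac d{M_S}}+\frac{\beta d}{M_S}\Big).\label{eq:omc_unif}
\end{align}
\end{thm}

For $\rho=\sqrt2c$ we have $\beta=4c^2(4M_R+d)/d$. The square of the last term in \eqref{eq:omc_point} is therefore \eqref{eq:source} without its exponential factor, up to an absolute constant. Inequality \eqref{eq:omc_unif} is the uniform bound that \cite{BZM24} left open.

\paragraph{The Brownian quadrature}
Orthogonality cancels only the quadratic term. To reduce the higher terms, we release $M_S$ particles $X_j$ at the origin and freeze each of them when it reaches the sphere. Let $\Act=\Act(t)$ index the particles that are still in the open unit ball. They move according to
\begin{equation}\label{eq:sde}
\mathrm dX_i=\sum_{j\in\Act}(\Sigma^{1/2})_{ij}\dd W_j\quad(i\in\Act),\qquad
\Sigma:=\Big(I+\big(e^{\ip{X_i}{X_j}-1}\big)_{i,j\in\Act}\Big)^{-1},
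\end{equation}
where the $W_j$ are independent standard Brownian motions in $\R^d$. The \emph{Brownian rule} takes $\theta_j$ to be the final position of $X_j$. Each particle is a time-changed Brownian motion, and the matrix $\Sigma$ damps the joint motions that would change a low-order moment of the configuration. The rule depends only on $d$ and $M_S$.

\begin{proposition}\label{prop:brownian}
The Brownian rule is well defined and decoupled. If $M_S\le e^d$, then for every $m\ge1$,
\begin{equation}\label{eq:moments}
\sup_{v\in\Sph}\|S(\ip\cdot v^m)\|_{L^2}\le\frac{C\sqrt{m\cdot m!}}{M_S\sqrt d},\qquad
\Big\|\sup_{v\in\Sph}|S(\ip\cdot v^m)|\Big\|_{L^2}\le\frac{Cm^{3/2}\sqrt{m!}}{M_S}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{proof:brownian}. It leads to the following bounds.

\begin{thm}\label{thm:brownian}
Let $Q$ be the rule \eqref{eq:SR} with Brownian directions, where $M_S\le e^d$. For every $\rho>0$ and every $k\ge1$,
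\begin{align}
\sup_{\|z\|\le\rho}\|\kappa(z)-\hat\kappa(z)\|_{L^2}&\le\varepsilon_R+C\Big(\frac{V_k}{\sqrt{M_S}}+\frac{U_k}{M_S\sqrt d}\Big),\label{eq:br_point}\\
\|\Err_\rho(Q)\|_{L^2}&\le\varepsilon_R+C\Big(V_k\sqrt{\frac d{M_S}}+\frac{U_k}{M_S}\Big).\label{eq:br_unif}
\end{align}
\end{thm}

Neither the rule nor the constant depends on $k$, so one may minimize over $k$ for each $\rho$.

\subsection{On the optimality of the construction}

For $d^{-1/2}\le\rho\le1$, define
\[
\Lambda:=\frac{\log d}{\log(e/\rho)} .
\]
If $d\ge8$, then $1\le\Lambda\le\log d$. If $\rho\le d^{-s}$, then $\Lambda\le1/s$.

\begin{proposition}\label{prop:lower}
For all integers $\ell,q\ge1$ there are $c_{\ell,q}>0$ and $d_{\ell,q}$ with the following property. If $d\ge d_{\ell,q}$, $d\le M\le d^q$ and $d^{-1/2}\le\rho\le1$, then every rule $Q$ on $\R^d$ with at most $M$ nodes satisfies
\[
\Err_\rho(Q)\ge c_{\ell,q}\,\Lambda^{-2\ell-1/2}\,\rho^{2\ell}\min\Big(\sqrt{\frac dM},\ \frac{d^\ell}{M}\Big).
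\]
\end{proposition}

The nodes are arbitrary and the weights need not sum to one. The proof, in Appendix~\ref{proof:lower}, rests on an alternative. If the moments of order $2\ell$ are integrated no better than by independent sampling, then some direction has an error of order $\rho^{2\ell}\sqrt{d/M}$. If they are integrated better, then the contribution of a node to the moment in its own direction must be offset by the other nodes. The cosine is bounded, so it registers the offset but not the large contribution that was offset. This produces an error of order $\rho^{2\ell}d^\ell/M$.

\begin{thm}\label{thm:minimax}
For every integer $k\ge1$ there are positive constants $c_k,C_k,d_k$ such that, whenever $d\ge d_k$, $d^{2k-1}\le M\le d^{2k+1}$ and $d^{-1/2}\le\rho\le1$,
\[
c_k\,\Lambda^{-2k-5/2}\,\Phi_k\ \le\ \Err^*(d,M,\rho)\ \le\ C_k\,\Phi_k,
\]
with $\Phi_k$ as in \eqref{eq:Phi}. The rule \eqref{eq:SR} with $M_R=k$ and $\lfloor M/k\rfloor$ Brownian directions satisfies $\|\Err_\rho(Q)\|_{L^2}\le C_k\Phi_k$. For $k=1$, so does the rule with $M_R=1$ and $d\lfloor M/d\rfloor$ OMC directions.
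\end{thm}

In particular, for $d^{-1/2}\le\rho\le d^{-s}$ the rule of \cite{BZM24} is optimal up to a constant with as many as $d^3$ nodes, and one radial node suffices. This agrees with the experiments of \cite{BZM24}, which favour $M_R=1$ in high dimension.

\section{Related work}\label{sec:related}

\paragraph{Independent Fourier features}
Uniform bounds for independent nodes were proved in \cite{RR07,SS15,SrSz15}. They decay as $M^{-1/2}$, and the bound of \cite{SrSz15} grows only as the square root of the logarithm of the diameter.

\paragraph{Orthogonal features and stochastic spherical rules}
Orthogonal features were introduced in \cite{Yu16}. Demni and Kadri \cite{DK23} computed their bias and variance for a fixed radius. Munkhoeva et al.\ \cite{Mun18} proved a uniform bound for stochastic spherical-radial rules, and Lin et al.\ \cite{Lin20} proved one for orthogonal ensembles. Both bounds require about $d\varepsilon^{-2}$ nodes for accuracy $\varepsilon$, up to logarithms, as for independent sampling. They do not show the factor $\rho^4$ of \eqref{eq:omc_unif}. Brascamp--Lieb inequalities, of which \eqref{eq:decoupled} is an instance, were used by Mahabadi, Silwal and Wagner \cite{MSW26} to obtain pointwise tail bounds for dependent Fourier features. We use the same device and apply it to increments of the Taylor remainder.

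\paragraph{Polynomially exact rules}
Dao, De Sa and R\'e \cite{DDR17} bounded the uniform error of a non-negative rule that is exact to degree $2k$ by $O_k(\rho^{2k})$, and such rules exist with $O_k(d^{2k})$ nodes. With $M=d^{2k}$, the rate \eqref{eq:Phi} is smaller by a factor of order at least $d^{k-1/2}$. Dillon \cite{Dil25} studies the size of exact and approximate designs of fixed degree in high dimension. The last step of our lower bound keeps the diagonal terms of an energy, as in Welch's bound \cite{Wel74}. The earlier steps are needed because a small error on a ball of frequencies does not by itself control the moments of a rule.

\paragraph{Discrepancy walks}
Random walks with a controlled covariance are a standard tool in discrepancy theory \cite{Ban10,LM15}. A regularized inverse Gram matrix appears as a covariance bound for the Gram--Schmidt walk design \cite{HSSZ24}, and kernel thinning \cite{DM24} applies balancing walks to kernel quadrature. These methods inspired \eqref{eq:sde}. They choose a sign for each given point, whereas \eqref{eq:sde} moves all $d$ coordinates of each point. This is why moments of order $2k$ start to improve at $d^{2k-1}$ nodes, although there are about $d^{2k}$ of them. Our proof of \eqref{eq:decoupled} for the Brownian rule is in the spirit of stochastic proofs of Brascamp--Lieb inequalities such as \cite{Leh14}.

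\section{A comparison of the rates}\label{sec:example}

Take $\rho=d^{-1/4}$, $M=d^{2k}$ and $M_R=k$, with $k$ fixed. Table~\ref{tab} lists the orders of the bounds above. The optimal uniform error is of order $M^{-3/4}$. For $k\ge3$, the error of the Brownian rule at the worst pair of points is smaller than the error that \eqref{eq:source} guarantees at a single pair at distance $\rho\sigma$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $M=d^2$ & $M=d^4$ & $M=d^6$ & $M=d^{2k}$\\
\midrule
OMC, one pair, square root of \eqref{eq:source} & $d^{-2}$ & $d^{-3}$ & $d^{-4}$ & $d^{-k-1}$\\
Brownian, one pair, \eqref{eq:br_point} & $d^{-2}$ & $d^{-7/2}$ & $d^{-5}$ & $d^{-(3k+1)/2}$\\
\midrule
OMC, uniform, \eqref{eq:omc_unif} & $d^{-3/2}$ & $d^{-5/2}$ & $d^{-7/2}$ & $d^{-k-1/2}$\\
Brownian, uniform, \eqref{eq:br_unif} & $d^{-3/2}$ & $d^{-3}$ & $d^{-9/2}$ & $d^{-3k/2}$\\
Any rule, uniform, lower bound & $d^{-3/2}$ & $d^{-3}$ & $d^{-9/2}$ & $d^{-3k/2}$\\
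\bottomrule
\end{tabular}
\caption{Orders of the proved bounds on the root mean squared error for $\rho=d^{-1/4}$.}\label{tab}
\end{table}

\section{Conclusion}

For polynomially many nodes and $d^{-1/2}\le\rho\le d^{-s}$, spherical-radial rules achieve the least uniform error among all rules with non-negative weights, up to a constant. Several questions remain. When $\rho=d^{-o(1)}$, our upper and lower bounds differ by a power of $\Lambda\le\log d$. The lower bound does not cover signed weights or radii outside $[d^{-1/2},1]$, and we do not claim that the pointwise bounds are optimal. Finally, the Brownian rule is defined in continuous time. It need only be generated once for given $d$ and $M_S$, but we have not analysed the cost of discretizing it.

\appendix

\section{Classical families of polynomials}

In the appendices we write $N=M_S$ and $(b)_m=b(b+1)\cdots(b+m-1)$.

\subsection{Laguerre polynomials}\label{app:laguerre}

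We use the following facts from \cite{Sze39}. The monic orthogonal polynomial $q_n$ of degree $n$ for the density $\xi^{d/2-1}e^{-\xi}/\Gamma(d/2)$ has squared norm $n!\,(d/2)_n$. Its zeros are the nodes of the $n$-point Gaussian quadrature, and they lie in $(0,4n+d]$ by \cite[Theorem 6.31.2]{Sze39}. This quadrature is exact to degree $2n-1$, and its weights are positive with sum $1$.

\subsection{Spherical moments and harmonic polynomials}\label{app:fischer}

The even moments of $\pi_d$ are
\begin{equation}\label{eq:sphmom}
\int\ip\theta\zeta^{2p}\dd\pi_d(\theta)=\frac{(2p)!\,\|\zeta\|^{2p}}{4^p\,p!\,(d/2)_p}\le(2p-1)!!\,\Big(\frac{\|\zeta\|^2}{d}\Big)^p .
\end{equation}
For $\zeta\in\Ball$ this is at most $(2\beta)^pp!$.

In the Fischer inner product on polynomials, monomials are orthogonal and $\|x^\alpha\|_F^2=\alpha!$. Its reproducing kernel is $e^{\ip xy}$, and $\|\ip\cdot v^m\|_F^2=m!$ for unit $v$. The adjoint of $\partial_i$ is multiplication by $x_i$. Hence a homogeneous polynomial $p$ of degree $m$ satisfies
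\[
\sum_i\|\partial_ip\|_F^2=m\|p\|_F^2,\qquad
\big\|\,\|x\|^2p\,\big\|_F^2=(2d+4m)\|p\|_F^2+\|\Delta p\|_F^2\ge\|p\|_F^2 .
\]
Write $p=\sum_b\|x\|^{2b}Y_{m-2b}$, with $Y_l$ harmonic and homogeneous of degree $l$. The summands are orthogonal, since $\Delta^{b'}(\|x\|^{2b}Y_{m-2b})=0$ for $b'>b$. The harmonic polynomial $u=\sum_bY_{m-2b}$ agrees with $p$ on $\Sph$, and the two relations above give
\begin{equation}\label{eq:fischer}
\sum_{i=1}^d\|\partial_iu\|_F^2\le m\|u\|_F^2\le m\|p\|_F^2 .
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:radial}}

Let $F_b(s)=\sum_{p\ge0}(-s)^p/(p!\,(b)_p)$. By \eqref{eq:sphmom}, $\int f_\zeta\dd\pi_d=F_{d/2}(\|\zeta\|^2/4)$, as in \cite[Proposition 1]{BZM24}. The same identity in dimension $d+2m$ shows that $|F_{d/2+m}|\le1$ on $\R_+$.

The quantity to be bounded is the error of the Gaussian quadrature with $n=M_R$ nodes on $g(\xi)=F_{d/2}(\xi\|z\|^2/2)$. Since $F_b'=-F_{b+1}/b$, we have $|g^{(2n)}|\le(\rho^2/2)^{2n}/(d/2)_{2n}$ on $\R_+$. The Hermite interpolant of $g$ at the nodes has degree at most $2n-1$, so it is integrated exactly. It differs from $g$ by at most $q_n^2\sup|g^{(2n)}|/(2n)!$. The error is therefore at most
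\[
\frac{n!}{(2n)!}\,\frac{(d/2)_n}{(d/2)_{2n}}\Big(\frac{\rho^4}4\Big)^n\le\Big(\frac{\rho^4}{4n(d/2+n)}\Big)^n=\varepsilon_R. \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:remainder}}\label{proof:remainder}

\paragraph{The pointwise bound.}
Apply \eqref{eq:decoupled} to $\lambda(h-\int h\dd\pi_d)$ and compare the terms of order $\lambda^2$ as $\lambda\to0$. This gives $\E S(h)^2\le\frac2N\int h^2\dd\pi_d$. Since $|\psi_k(t)|\le t^{2k+2}/(2k+2)!$, formula \eqref{eq:sphmom} yields
\[
\E S(\psi_{k,\zeta})^2\le\frac2N\,\frac{(2\beta)^{2k+2}}{(2k+2)!}\le\frac{2V_k^2}{N}.
\]

\paragraph{Moments of the increments.}
Taylor's theorem, applied at two consecutive orders, gives
\[
|\psi_k'(t)|\le\min\Big(\frac{|t|^{2k+1}}{(2k+1)!},\ \frac{2|t|^{2k-1}}{(2k-1)!}\Big).
\]
Let $\Psi(t)$ be $|t|$ times the right-hand side. Then $|\psi_k'(t)t'|\le\max(\Psi(t),\Psi(t'))$ for all real $t,t'$. Take $\zeta,\zeta'\in\Ball$ with $\|\zeta-\zeta'\|\le\tau\sqrt{\beta d}$, and put $h=\psi_{k,\zeta}-\psi_{k,\zeta'}$. We have
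\[
h(\theta)=\tau\int_0^1\psi_k'\big(\ip\theta{\zeta'+s(\zeta-\zeta')}\big)\,\ip\theta{(\zeta-\zeta')/\tau}\dd s ,
\]
and both vectors paired with $\theta$ lie in $\Ball$. By Jensen's inequality, for integers $m\ge2$,
\[
\int|h|^m\dd\pi_d\le2\tau^m\sup_{w\in\Ball}\int\Psi(\ip\theta w)^m\dd\pi_d(\theta).
\]
Let $y=\ip\theta w$ with $w\in\Ball$, so that $y^2\le\beta d$. Bound two factors $\Psi(y)$ by the first term of the minimum and the other $m-2$ by the second:
\[
\Psi(y)^m\le\frac{y^{2(2k+m)}}{((2k+1)!)^2}\Big(\frac{2(\beta d)^{k-1}}{(2k-1)!}\Big)^{m-2}.
\]
By \eqref{eq:sphmom}, $\int y^{2(2k+m)}\dd\pi_d\le(2\beta)^{2k+m}(2k+m)!\le(4\beta)^{2k+m}(2k)!\,m!$. Therefore
\begin{equation}\label{eq:incr}
\int|h|^m\dd\pi_d\le m!\,(\tau v)^2(\tau b)^{m-2},\qquad
v=\frac{\sqrt2\,(4\beta)^{k+1}}{\sqrt{(2k)!}},\quad b=\frac{8(\beta d)^k}{d\,(2k-1)!}.
\end{equation}
Here $bd\le8U_k$. Also $v\le CV_k$, because
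\begin{equation}\label{eq:factorial}
(2k)!\ge4^k(k!)^2/(2k+1).
\end{equation}

\paragraph{Chaining.}
Let $\mathcal T_0=\{0\}$. For $i\ge1$, let $\mathcal T_i\subset\Ball$ be a $2^{-i}\sqrt{\beta d}$-net of $\Ball$ with at most $(3\cdot2^i)^d$ points. For $\zeta\in\Ball$, let $\zeta_i$ be a nearest point of $\mathcal T_i$. Since $\psi_{k,0}=0$, continuity gives $S(\psi_{k,\zeta})=\sum_{i\ge1}S(\psi_{k,\zeta_i}-\psi_{k,\zeta_{i-1}})$. At level $i$ there are at most $e^{Cid}$ possible increments, and each satisfies \eqref{eq:incr} with $\tau=3\cdot2^{-i}$. By Lemma~\ref{lem:bernstein},
\[
\Big\|\sup_{\zeta\in\Ball}|S(\psi_{k,\zeta})|\Big\|_{L^2}\le C\sum_{i\ge1}2^{-i}\Big(v\sqrt{\frac{id}N}+\frac{b\,id}N\Big),
\]
which proves \eqref{eq:remainder}.

For \eqref{eq:large}, note that $f_\zeta$ satisfies the hypothesis of Lemma~\ref{lem:bernstein} with $v=b=1$. Since $|f_\zeta-f_{\zeta'}|\le|\ip\cdot{\zeta-\zeta'}|$, formula \eqref{eq:sphmom} and the Cauchy--Schwarz inequality show that $f_\zeta-f_{\zeta'}$ satisfies it with $v=b=\tau\sqrt\beta$. Start the chain at the first level $i_0\ge1$ with $2^{-i_0}\sqrt\beta\le1$. The resulting bound is $C(\sqrt x+x)$, where $x=i_0d/N$. As $|S(f_\zeta)|\le2$, it can be replaced by $C\sqrt x$. Finally, $i_0\le C\log(e+\beta)$. \qed

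\subsection{Proof of Proposition~\ref{prop:omc}}\label{proof:omc}

Proposition 11 of \cite{BCLM11}, applied to the partition into singletons, states that a Haar matrix $O\in SO(d)$ and non-negative functions $g_j$ on $\Sph$ satisfy
\[
\E\prod_{j=1}^dg_j(Oe_j)\le\prod_{j=1}^d\Big(\int g_j^2\dd\pi_d\Big)^{1/2}.
\]
Replacing $g_1(\theta)$ by $g_1(-\theta)$ gives the same bound on the other component of the orthogonal group. Take $g_j=e^h$ and multiply over the independent matrices to get \eqref{eq:decoupled}. The second assertion follows from $\sum_j\ip{Oe_j}\zeta^2=\|\zeta\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:brownian}}\label{proof:brownian}

\paragraph{Existence and duration.}
The matrix $(e^{\ip{X_i}{X_j}-1})$ is positive semidefinite. For a fixed set $\Act$, the coefficient $\Sigma^{1/2}$ is thus a smooth and bounded function of the positions, and \eqref{eq:sde} has a unique strong solution. We run it until a particle reaches the sphere, update $\Act$ and restart. There are at most $N$ such phases. For $i,j\in\Act$, the matrix of quadratic covariations of $X_i$ and $X_j$ is $\Sigma_{ij}I_d\dd t$, and
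\begin{equation}\label{eq:Sigma}
\Sigma\preceq I,\qquad \Sigma_{jj}\ge\frac1{(\Sigma^{-1})_{jj}}\ge\frac12 .
\end{equation}
Let $T_j$ be the time at which $X_j$ freezes, and let $T=\max_jT_j$. On the unit ball, $\phi(x)=e^{-d\|x\|^2/4}$ satisfies $\Delta\phi\le-d^2\phi/4$ and $\phi\ge e^{-d/4}$. By It\^o's formula and \eqref{eq:Sigma}, the process $e^{d^2t/16}\phi(X_j(t))$ stopped at $T_j$ is a supermartingale. So $\E e^{d^2T_j/16}\le e^{d/4}$, and $\mathbb P(T>t)\le Ne^{d/4-d^2t/16}$. Hence $T$ is almost surely finite, and
\begin{equation}\label{eq:T}
\|T\|_{L^2}\le C/d\qquad\text{if }N\le e^d .
\end{equation}

\paragraph{Decoupling.}
If $u$ is smooth on the closed ball and harmonic, then $u(X_j(t))$ is a bounded martingale. Thus $\E u(\theta_j)=u(0)=\int u\dd\pi_d$, and $\theta_j$ has law $\pi_d$.

Now let $u>0$ be the harmonic extension of $e^{2h}$, which is smooth up to the boundary. Put $g_j=\nabla\log u(X_j)$ and $L_t=\frac12\sum_j\int_0^t\ip{g_j}{\mathrm dX_j}$. Since $\Delta\log u=-\|\nabla\log u\|^2$, It\^o's formula gives
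\[
\sum_jh(\theta_j)-\frac N2\log u(0)=L_T-\frac14\int_0^T\sum_{j\in\Act}\Sigma_{jj}\|g_j\|^2\dd t .
\]
By \eqref{eq:Sigma}, the quadratic variation $[L]$ satisfies
\[
\frac{\mathrm d[L]_t}{\mathrm dt}=\frac14\sum_{i,j\in\Act}\Sigma_{ij}\ip{g_i}{g_j}\le\frac14\sum_{j\in\Act}\|g_j\|^2\le\frac12\sum_{j\in\Act}\Sigma_{jj}\|g_j\|^2 .
\]
It follows that $\sum_jh(\theta_j)-\frac N2\log u(0)\le L_T-\frac12[L]_T$. The exponential of the right-hand side has expectation at most $1$, and $u(0)=\int e^{2h}\dd\pi_d$. This proves \eqref{eq:decoupled}.

\paragraph{Polynomials.}
For a polynomial $g$, let $\mathbf g=(g(X_j))_{j\in\Act}$. The reproducing property of the Fischer product gives, for every vector $\mathbf c$,
\[
(\mathbf c^{\top}\mathbf g)^2\le\|g\|_F^2\sum_{i,j\in\Act}c_ic_je^{\ip{X_i}{X_j}}\le e\,\|g\|_F^2\;\mathbf c^{\top}\Sigma^{-1}\mathbf c .
\]
Choosing $\mathbf c=\Sigma\mathbf g$, we obtain
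\begin{equation}\label{eq:ridge}
\mathbf g^{\top}\Sigma\,\mathbf g\le e\,\|g\|_F^2 .
\end{equation}
For a unit vector $v$, let $p_v=\ip\cdot v^m/\sqrt{e\,m\cdot m!}$, and let $u$ be the harmonic polynomial that agrees with $p_v$ on $\Sph$. The martingale $\sum_j(u(X_j(t))-u(0))$ starts at $0$ and ends at $NS(p_v)$. Apply \eqref{eq:ridge} to each $\partial_iu$ and use \eqref{eq:fischer}. The quadratic variation of this martingale grows at rate at most $e\,m\|p_v\|_F^2=1$, so its total is at most $T$. Consequently
\begin{equation}\label{eq:selfnorm}
\E\big(NS(p_v)\big)^2\le\E T,\qquad \E\exp\big(\pm dNS(p_v)-d^2T/2\big)\le1 .
\end{equation}
The first inequality and \eqref{eq:T} give the first half of \eqref{eq:moments}.

For the second half, note that $P(v)=NS(p_v)$ is a homogeneous polynomial of degree $m$ in $v$. Kellogg's inequality \cite{Kel28} states that such a polynomial satisfies $\|\nabla P\|\le m\sup_{\Sph}|P|$ on the unit ball. Hence $\sup_{\Sph}|P|\le2\max_{\mathcal T}|P|$ for a $1/(2m)$-net $\mathcal T$ of $\Sph$, which we choose with $|\mathcal T|\le(1+4m)^d\le e^{4md}$. Let $Z$ be the sum of the exponentials in \eqref{eq:selfnorm} over $v\in\mathcal T$ and both signs. Then
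\[
\max_{\mathcal T}|P|\le\frac{dT}2+\frac{\log_+Z}{d},\qquad \E Z\le2e^{4md}.
\]
Markov's inequality gives $\|\log_+Z\|_{L^2}\le Cmd$. Together with \eqref{eq:T}, this yields $\|\sup_{\Sph}|P|\,\|_{L^2}\le Cm$, as required. \qed

\subsection{Proof of Theorems~\ref{thm:omc} and~\ref{thm:brownian}}

The $a_i$ are positive and sum to $1$. By \eqref{eq:split} and Proposition~\ref{prop:radial}, it suffices to bound $S(f_\zeta)$ for $\zeta\in\Ball$, pointwise and uniformly. We have
\[
S(f_\zeta)=S(\psi_{k,\zeta})+\sum_{a=1}^k\frac{(-1)^a}{(2a)!}S(\ip\cdot\zeta^{2a}),
\]
and Proposition~\ref{prop:remainder} bounds the first term for both rules. For OMC and $k=1$ the sum vanishes, which proves Theorem~\ref{thm:omc}. For the Brownian rule, \eqref{eq:moments} and \eqref{eq:factorial} show that the supremum over $\Ball$ of the absolute value of the $a$-th summand has $L^2$ norm at most
\[
\frac{C(2a)^{3/2}(\beta d)^a}{N\sqrt{(2a)!}}\le\frac{C(\beta d)^a}{N\,a!}.
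\]
For a fixed $\zeta$, the same bound holds with an extra factor $d^{-1/2}$. Summing over $a$ proves Theorem~\ref{thm:brownian}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{proof:lower}

In this proof, $d$ is large in terms of $\ell$ and $q$, and the constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\ell$ and $q$. Let $Q=\sum_jw_j\delta_{\omega_j}$ and set
\[
\varepsilon=\Err_\rho(Q),\qquad K=\lceil(\ell+q)\Lambda\rceil\ge2,\qquad \eta=\frac{\rho}{8\ell K},\qquad \delta=\sqrt K\,\big(\varepsilon+d^{-2(\ell+q)}\big).
\]
We will show that
\begin{equation}\label{eq:goal}
\delta\gtrsim\eta^{2\ell}\min\big(\sqrt{d/M},\,d^\ell/M\big).
\end{equation}
This gives the asserted lower bound for $\varepsilon+d^{-2(\ell+q)}$. That bound is $\gtrsim(\log d)^{-2\ell-1/2}d^{-\ell-q}$, so the term $d^{-2(\ell+q)}$ can be dropped for large $d$.

Let $x_j=\eta\omega_j$, $\mu=\sum_jw_j\delta_{x_j}$, $\gamma=\mathcal N(0,\eta^2I_d)$ and $\nu=\mu-\gamma$. Then $|\int\cos\ip xz\dd\nu(x)|\le\varepsilon$ for $\|z\|\le8\ell K$. We use the functions $A$, $B$ and $D$ of Lemma~\ref{lem:trig}. The function $A(t)$ is a trigonometric substitute for $t$, and $D$ measures the relative error of this substitution.

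\paragraph{Step 1: test functions and distant nodes.}
A product of an even number of factors $\sin\ip x{z_i}$ is a linear combination of the functions $\cos\ip x{\sum_i\pm z_i}$, with coefficients of total absolute value at most $1$. For unit vectors $u,u_1,\dots,u_{2m}$ and $1\le m\le\ell$, this gives
\[
\Big|\int\prod_{i=1}^{2m}A(\ip x{u_i})\dd\nu\Big|\le(\pi/2)^{2m}\varepsilon,\qquad
\Big|\int B(\ip xu)\dd\nu\Big|\le4\sqrt K\,\varepsilon,
\]
since the frequencies involved have norm at most $4\ell K$ and $2\pi K$, respectively. Using $(2K-1)!!\le K^K$ and $K\ge2$, we also get
\[
\int B(\ip xu)\dd\gamma\le4\sqrt K\,(\pi^2\eta^2K)^K\le4\sqrt K\,(\rho/e)^{2K}\le4\sqrt K\,d^{-2(\ell+q)} .
\]
As $D\le B$, we conclude that, for all unit vectors and all $1\le m\le\ell$,
\begin{equation}\label{eq:tests}
\Big|\int\prod_{i=1}^{2m}A(\ip x{u_i})\dd\nu\Big|\lesssim\delta,\qquad \int D(\ip xu)\dd(\mu+\gamma)\le8\delta .
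\end{equation}
If $\|x\|^2>2d$ and $u\sim\pi_d$, the Paley--Zygmund inequality gives
\[
\E_uD(\ip xu)\ge\mathbb P\big(\ip{e_1}u^2\ge1/(2d)\big)\ge1/12 .
\]
So the nodes with $\|x_j\|^2>2d$ have total weight at most $96\delta$. We delete them from $\mu$ and $\nu$. Since $A$ is bounded by $\pi/2$, \eqref{eq:tests} remains true.

\paragraph{Step 2: random directions.}
Let $H$ be any subspace of dimension $n\ge d/2$, and let $u$ be uniform on its unit sphere. We may assume $n\ge6$. If the projection of a node $x$ on $H$ has norm $r>0$, then $t=\ip xu$ has a density proportional to $(1-t^2/r^2)_+^{(n-3)/2}$. Since $r^2\le4n$, we have $(n-3)/(2r^2)\ge1/16$. So this density times $e^{t^2/16}$ is non-increasing in $|t|$. The same is true of the density of $\mathcal N(0,\eta^2)$, and nodes with $r=0$ contribute nothing. Lemma~\ref{lem:assoc} and \eqref{eq:tests} give
\begin{equation}\label{eq:random}
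\E_u\int|\ip xu|^pD(\ip xu)\dd(\mu+\gamma)\lesssim\delta\qquad(p=0,1,\dots,4\ell).
\end{equation}
The contribution of $\gamma$ is the same for every unit vector, so its bound also holds without averaging.

For $1\le m\le\ell$, define
\[
E_m(v)=\int\ip xv^{2m}\dd\nu,\qquad G_m(v)=\int\big(\ip xv^{2m}-A(\ip xv)^{2m}\big)\dd\mu .
\]
The integrand of $G_m$ is non-negative. With $t=\ip xv$, we have
\[
E_m(v)-G_m(v)=\int A(t)^{2m}\dd\nu-\int\big(t^{2m}-A(t)^{2m}\big)\dd\gamma .
\]
By \eqref{eq:tests}, \eqref{eq:random} and Lemma~\ref{lem:trig}(a), this is $O(\delta)$ for unit $v$, and $0\le\E_uG_m(u)\lesssim\delta$. So there is $C_1=C_1(\ell,q)$, independent of $H$, such that
\begin{equation}\label{eq:EG}
|E_m(v)-G_m(v)|\le C_1\delta\quad(\|v\|=1),\qquad |\E_uE_m(u)|\le C_1\delta .
\end{equation}

\paragraph{Step 3: choice of a subspace.}
Apply \eqref{eq:EG} with $m=1$ and $H=\R^d$. The quadratic form $E_1(v)+C_1\delta\|v\|^2$ dominates $G_1\ge0$ on the unit sphere, and its mean eigenvalue is at most $2C_1\delta$. At least half of its eigenvalues are therefore at most $4C_1\delta$. From now on, $H$ is the span of the corresponding eigenvectors. Then $G_1(v)\le4C_1\delta$ for unit $v\in H$. Considering $|s|\le2$ and $|s|>2$ separately shows that $s^2D(s)\le4D(s)+3(s^2-A(s)^2)$. Hence
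\begin{equation}\label{eq:every}
\int\ip xv^2D(\ip xv)\dd(\mu+\gamma)\lesssim\delta\qquad\text{for every unit }v\in H .
\end{equation}
We now replace $\mu$, $\gamma$, $\nu$ and the $x_j$ by their orthogonal projections on $H$. This does not affect \eqref{eq:tests}--\eqref{eq:every} for vectors in $H$. We will bound the Euclidean norm of the tensor $\mathsf E=\int x^{\otimes2\ell}\dd\nu$ from both sides.

\paragraph{Step 4: an upper bound on $\|\mathsf E\|$.}
Let $u,v\in H$ be unit vectors, and write $t=\ip xu$ and $s=\ip xv$. By Lemma~\ref{lem:trig}(a),
\[
\big|t^{2\ell-1}s-A(t)^{2\ell-1}A(s)\big|\lesssim|t|^{2\ell-1}D(t)\,|s|+|s|D(s).
\]
We have $|s|D(s)\le D(s)+s^2D(s)$ and $s^2D(t)\le D(t)+s^2D(s)$. By \eqref{eq:tests} and \eqref{eq:every}, both functions have integral $O(\delta)$ against $\mu+\gamma$. The first part of \eqref{eq:tests} and the Cauchy--Schwarz inequality now give
\[
\big|\ip{\mathsf E}{u^{\otimes(2\ell-1)}\otimes v}\big|\lesssim\delta+\delta^{1/2}\Big(\int t^{4\ell-2}D(t)\dd(\mu+\gamma)\Big)^{1/2}.
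\]
The right-hand side does not depend on $v$. Take the supremum over $v$, square, and average over $u$ using \eqref{eq:random}. If $\mathsf E_1,\dots,\mathsf E_n$ are the slices of $\mathsf E$ in an orthonormal basis of $H$, the result is
\[
\sum_{i=1}^n\E_u\ip{\mathsf E_i}{u^{\otimes(2\ell-1)}}^2\lesssim\delta^2 .
\]
For a symmetric tensor $\mathsf T$ of order $p$ and a standard Gaussian vector $g$ in $H$,
\[
\E\|g\|^{2p}\cdot\E_u\ip{\mathsf T}{u^{\otimes p}}^2=\E\ip{\mathsf T}{g^{\otimes p}}^2\ge p!\,\|\mathsf T\|^2,
\]
because the right-hand side is the squared norm of the Hermite component of degree $p$. With $p=2\ell-1$ and $\E\|g\|^{2p}\lesssim d^p$, we obtain
\begin{equation}\label{eq:upperE}
\|\mathsf E\|^2\lesssim d^{2\ell-1}\delta^2 .
\end{equation}

\paragraph{Step 5: a lower bound on $\|\mathsf E\|$.}
We may assume that $\delta\le1$ and $C_1\delta\le\eta^{2\ell}/4$, since otherwise \eqref{eq:goal} follows from $M\ge d$. In particular, $\mu$ has mass at most $1+\varepsilon\le2$. Let $P=\int\|x\|^{2\ell}\dd\gamma$, so that $P\ge(\eta^2d/2)^\ell$. The average $\E_u\ip xu^{2\ell}$ is a constant multiple of $\|x\|^{2\ell}$, and therefore
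\[
\E_uE_\ell(u)=(2\ell-1)!!\;\eta^{2\ell}\Big(\frac1P\int\|x\|^{2\ell}\dd\mu-1\Big).
\]
By \eqref{eq:EG}, $\frac34P\le\int\|x\|^{2\ell}\dd\mu\le\frac54P$. Set $t_0=(P/8)^{1/(2\ell)}$ and $J=\{j:\|x_j\|\ge t_0\}$. The nodes outside $J$ contribute at most $P/4$, so
\begin{equation}\label{eq:J}
\sum_{j\in J}w_j\|x_j\|^{2\ell}\ge P/2 .
\end{equation}

We claim that $t^{2\ell}-A(t)^{2\ell}\ge c_0t^{2\ell}$ for all $t\ge t_0$, with $c_0=c_0(\ell,q)>0$. For $t\ge2$ this follows from $|A|\le\pi/2$. Suppose that $t_0<2$. Since $t_0\gtrsim\rho\sqrt d/K$ and $K\lesssim\log d$, we then have $\rho\le d^{-1/4}$ for large $d$. Hence $K\le4(\ell+q)$, and $\rho\ge d^{-1/2}$ gives $t_0\gtrsim1$. Only finitely many functions $A$ can occur, and each satisfies $|A(t)|<t$ for $t>0$. The claim on $[t_0,2]$ follows by compactness.

For $j\in J$, keep only the node $x_j$ in the integral defining $G_\ell(x_j/\|x_j\|)$. This gives $G_\ell(x_j/\|x_j\|)\ge c_0w_j\|x_j\|^{2\ell}$. By \eqref{eq:EG} and the homogeneity of $E_\ell$, every node satisfies
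\[
E_\ell(x_j)\ge c_0w_j\|x_j\|^{4\ell}\,\mathbf 1_{j\in J}-C_1\delta\|x_j\|^{2\ell}.
\]
Also $\int E_\ell\dd\gamma=P\,\E_uE_\ell(u)\le C_1P\delta$. Since $\|\mathsf E\|^2=\int E_\ell\dd\nu$, inequality \eqref{eq:J} and the Cauchy--Schwarz inequality yield
\[
\|\mathsf E\|^2\ge c_0\sum_{j\in J}w_j^2\|x_j\|^{4\ell}-3C_1P\delta\ge\frac{c_0P^2}{4M}-3C_1P\delta .
\]
Comparing with \eqref{eq:upperE}, we get $P^2/M\lesssim d^{2\ell-1}\delta^2+P\delta$. So either $\delta\gtrsim P/\sqrt{Md^{2\ell-1}}$ or $\delta\gtrsim P/M$. As $P\gtrsim\eta^{2\ell}d^\ell$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the lower bound, apply Proposition~\ref{prop:lower} with $q=2k+1$. For $\ell=k$ the minimum equals $d^k/M$, because $M\ge d^{2k-1}$. For $\ell=k+1$ it equals $\sqrt{d/M}$, because $M\le d^{2k+1}$. Average the two bounds and use $\Lambda\ge1$.

For the upper bound, take $M_R=k$ and $M_S=\lfloor M/k\rfloor$. For large $d$ we have $M/(2k)\le M_S\le e^d$ and $\beta\le4\rho^2$. Thus $V_k\le(12\rho^2)^{k+1}$, and $U_k\le k(4\rho^2d)^k$ because $\rho^2d\ge1$. Finally,
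\[
\varepsilon_R\le\rho^{4k}d^{-k}\le\rho^{2k+2}\sqrt{d/M}.
\]
Theorem~\ref{thm:brownian} gives $\|\Err_\rho(Q)\|_{L^2}\le C_k\Phi_k$, so some realization of $Q$ has error at most $C_k\Phi_k$. For $k=1$, the same computation applies to Theorem~\ref{thm:omc} with $M_S=d\lfloor M/d\rfloor\ge M/2$. \qed

\section{Lemmata}

\subsection{A maximal inequality for decoupled rules}

\begin{lemma}\label{lem:bernstein}
Consider a decoupled rule with $N$ nodes, and let $v,b>0$. Suppose that $h_1,\dots,h_n$ are smooth and that $\int|h_i|^m\dd\pi_d\le m!\,v^2b^{m-2}$ for all $i$ and all integers $m\ge2$. Then
\[
\Big\|\max_{i\le n}|S(h_i)|\Big\|_{L^2}\le C\Big(v\sqrt{\frac{\log(2n)}N}+\frac{b\log(2n)}N\Big).
\]
\end{lemma}

\begin{proof}
Let $|\lambda|\le1/(4b)$. Expanding the exponential and using $\log x\le x-1$ gives
\[
\log\int e^{2\lambda h_i}\dd\pi_d\le2\lambda\int h_i\dd\pi_d+8\lambda^2v^2 .
\]
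By \eqref{eq:decoupled}, $\E e^{\lambda NS(h_i)}\le e^{4N\lambda^2v^2}$. For $x>0$, Markov's inequality with $|\lambda|=\min(\sqrt x/(2v\sqrt N),1/(4b))$ gives
\[
\mathbb P\big(N|S(h_i)|>4v\sqrt{Nx}+4bx\big)\le2e^{-x}.
\]
Take a union bound over $i$ and integrate the tail.
\end{proof}

\subsection{A trigonometric substitute for the identity}

Write $\arcsin x=\sum_{m\ge0}\alpha_mx^{2m+1}$, and recall that $\alpha_m>0$ and $\sum_m\alpha_m=\pi/2$.

\begin{lemma}\label{lem:trig}
For an integer $K\ge2$, let
\[
A(t)=\sum_{m=0}^{K-1}\alpha_m\sin^{2m+1}t,\qquad B(t)=4\sqrt K\int_0^1\sin^{2K}(\pi st)\dd s,\qquad D(t)=\min(1,|t|)^{2K}.
\]
\begin{enumerate}
\item[(a)] We have $|A(t)|\le\pi/2$, and $|A(t)|<|t|$ for $t\ne0$. For every integer $p\ge1$, $|t^p-A(t)^p|\le2p\,|t|^pD(t)$.
\item[(b)] We have $D(t)\le B(t)\le4\sqrt K\,(\pi t)^{2K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|A(t)|\le\arcsin|\sin t|\le\min(|t|,\pi/2)$. The first inequality is strict unless $\sin t=0$, in which case $A(t)=0$. For $|t|\le1$, the tail of the series gives $|t-A(t)|\le\frac\pi2|t|^{2K+1}$. For $|t|\ge1$, we have $|t-A(t)|\le2|t|$. This is the case $p=1$. The general case follows from $|t^p-A(t)^p|\le p|t|^{p-1}|t-A(t)|$.

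(b) The upper bound follows from $|\sin x|\le|x|$. If $|t|\le1/2$, then $|\sin(\pi st)|\ge2s|t|$, so the integral is at least $(2t)^{2K}/(2K+1)\ge t^{2K}$. If $|t|\ge1/2$, the integral is the mean of $\sin^{2K}$ over $[0,\pi|t|]$. Complete intervals $[j\pi/2,(j+1)\pi/2]$ cover at least half of this range. So the mean is at least $\frac12\binom{2K}K4^{-K}\ge1/(4\sqrt K)$, and $B(t)\ge1$.
\end{proof}

\subsection{A comparison of truncated moments}

\begin{lemma}\label{lem:assoc}
Suppose that the real random variable $Y$ has density $\varphi(|t|)e^{-t^2/16}$, where $\varphi$ is non-increasing. Then $\E|Y|^pD(Y)\le C_p\,\E D(Y)$ for every $p\ge0$, where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Consider the probability measure proportional to $D(t)e^{-t^2/16}\dd t$. Under it, $|t|^p$ and $\varphi(|t|)$ have non-positive covariance, since one is non-decreasing in $|t|$ and the other is non-increasing. Therefore
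\[
\frac{\E|Y|^pD(Y)}{\E D(Y)}\le\frac{\int|t|^pD(t)e^{-t^2/16}\dd t}{\int D(t)e^{-t^2/16}\dd t}\le\frac{\int|t|^pe^{-t^2/16}\dd t}{\int_{|t|\ge1}e^{-t^2/16}\dd t}. \qedhere
\]
\end{proof}

\end{document}
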